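# THE FRANK–WOLFE THEOREM IN HIGHER DEGREE: A GENERIC CHARACTERIZATION AND THE ADMISSIBLE LEADING FORMS

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be the class of continuous functions that, on every nonempty polyhedron, either attain their infimum or are unbounded below on a halfline. For each degree $d\ge4$ and each number of variables, we give an algebraic condition that characterizes the interior of $\mathcal F$ in the space of polynomials of degree at most $d$. It decides membership in $\mathcal F$ outside a proper algebraic subset of that space. As a consequence, almost every polynomial in at most three variables belongs to $\mathcal F$, while almost no polynomial of odd degree $d\ge5$ in four or more variables does. We also determine, with no genericity assumption, all leading forms that guarantee membership in $\mathcal F$ whatever the terms of lower degree.

*Key words:* Frank–Wolfe Theorem, Polynomial Programming, Polyhedral Sets, Leading Forms, Genericity.

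## 1. Introduction

Frank and Wolfe [8] proved that a quadratic function with a finite infimum on a polyhedron attains it, and Eaves [7] showed that an infimum of $-\infty$ is approached along a halfline. Perold [15] introduced the class $\mathcal F$ of continuous functions for which this alternative holds on every polyhedron. The quartic $x_1^2+(1-x_1x_2)^2$ of [8] is not in $\mathcal F$, and Perold asked what sets quadratics apart. His answer was a sufficient condition: $\mathcal F$ contains a class $\mathcal G$ built inductively from concave and norm-coercive functions.

Further sufficient conditions have been found since. Cubic polynomials belong to $\mathcal F$: attainment is due to Andronov, Belousov and Shironin [2], and for the halfline see Klatte [11] and Bienstock, Del Pia and Hildebrand [4, Theorem 5.2]. Finite infima on polyhedra are also attained by convex polynomials [3], and by a quadratic plus a continuous function that grows superquadratically in some of the variables [12, Lemma 3.1]. Nonpolyhedral feasible sets are studied in [12, 13, 14].

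Another line of work fixes the feasible set. Dinh, Ha and Pham [6] and Hieu [10] prove attainment under regularity conditions at infinity. Pham [16] gives necessary and sufficient conditions for one polynomial on one set, and Ahmadi and Zhang [1] show that testing attainment is NP-hard for a quartic on a polyhedron. Genericity for a fixed set does not settle membership in $\mathcal F$, since there the polyhedron is chosen after the function. We know of no earlier converse to these results that describes the polynomials of degree four or more in $\mathcal F$.

In this paper we give such a description, up to a set of measure zero. Let $d\ge4$.

**(A)** A polynomial of degree at most $d$ is an interior point of $\mathcal F$ if and only if it has no *obstruction*. An obstruction is a triple of vectors satisfying six equations and at most three inequalities. Outside a proper algebraic set of polynomials, the same test decides membership in $\mathcal F$, and every failure occurs on a two-dimensional half-strip (Theorem 3.3).

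**(B)** There is a threshold at four variables. With at most three, almost every polynomial is in $\mathcal F$. With four or more, almost none is if $d$ is odd, and both $\mathcal F$ and its complement have interior points if $d$ is even (Theorem 3.4).

**(C)** We find all forms $H$ of degree $d$ such that every polynomial with leading form $H$ is in $\mathcal F$ (Theorem 3.5). For $d=4$ the condition is that $H$, restricted to a line, never has a strict local minimum of value zero away from the origin. The quadratic and cubic theorems are the single case $H=0$.

Three of our tools are borrowed. Passing to a counterexample of least dimension is the usual device in this subject [4, 11]. Lemma 4.4 adapts to cones the classical fourth-order analysis of degenerate critical points, which grew out of Peano's example $(y-x^2)(y-2x^2)$; see [9]. The parity argument in Theorem 3.4 is the standard one for real multihomogeneous systems [17, Chapter IV].

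## 2. Notation and definitions

Polyhedra are closed and convex, and $C_\infty$ is the recession cone of $C$. A *half-strip* is a set $\{x_0+tv+ye: t\ge0,\ 0\le y\le1\}$ with $v,e$ linearly independent.

A nonempty polyhedron $C$ is *bad* for $f$ if $f$ does not attain its infimum on $C$ but is bounded below on every halfline in $C$. Thus a continuous $f$ is in $\mathcal F$ if and only if it has no bad polyhedron.

Let $\mathcal P_{n,d}$ be the space of real polynomials of degree at most $d$ in $n$ variables. For $f\in\mathcal P_{n,d}$ put
$$F(x,z)=z^df(x/z),\qquad H(x)=F(x,0).$$
So $H$ is the homogeneous part of $f$ of degree $d$, which may be zero. We write $z(v)$ for the last coordinate of $v\in\mathbf R^{n+1}$. A statement holds for *almost every* $f\in\mathcal P_{n,d}$ if it holds outside the zero set of some nonzero polynomial in the coefficients.

We use the following facts from [5]. Sets defined by first-order formulas over $\mathbf R$ are semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic set. Semialgebraic maps do not increase dimension. A semialgebraic function of one variable is, for large arguments, twice continuously differentiable with second derivative of constant sign.

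## 3. Obstructions, admissible forms and some examples

Throughout, $d\ge4$. The *weight* of the monomial $s^ir^j$ is $i+2j$.

**Definition 3.1.** Let $f\in\mathcal P_{n,d}$. A triple $(v,w,e)$ of linearly independent vectors in $\mathbf R^{n+1}$, with $z(v)=0$, is *critical* if
$$F(v+sw+re)=ar^2+brs^2+cs^4+(\text{terms of weight}\ge5).\tag{1}$$
Equivalently, the coefficients of $1,s,s^2,s^3,r,rs$ vanish. A critical triple is an *obstruction* if
$$a\ge0\quad(d=4),\qquad\qquad a\ge0,\quad c\ge0,\quad b^2\ge4ac\quad(d\ge5).$$

Geometrically, (1) says that a plane section of the projective hypersurface $F=0$ has a tacnode, or a degeneration of one, at a point at infinity.

Now let $H$ be a form of degree $d$, and let $v\ne0$ be a zero of $H$. Write
$$H(v+x)=H_1(x)+\dots+H_d(x),$$
where $H_i$ is a form of degree $i$ that depends on $v$. For $w$ linearly independent of $v$, the *order* of the pair $(v,w)$ is the least $m$ with $H_m(w)\ne0$, or $\infty$ if there is none. A pair of finite order $m$ is *positive* or *negative* according to the sign of $H_m(w)$.

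**Definition 3.2.** A form of degree $4$ is *admissible* if it has no positive pair of order $2$ or $4$. A form of degree $d\ge5$ is *admissible* if each of its pairs either has order $1$, or is negative of order $2$.

In either case an admissible form satisfies, at each of its zeros $v\ne0$,
$$H_1(x)=0\ \Longrightarrow\ H_2(x)\le0.\tag{2}$$

**Theorem 3.3.** *Let $d\ge4$. The interior of $\mathcal F\cap\mathcal P_{n,d}$ in $\mathcal P_{n,d}$ is the set of polynomials with no obstruction. For almost every $f\in\mathcal P_{n,d}$ the following are equivalent:*

(i) $f\in\mathcal F$;

(ii) *$f$ has no obstruction;*

(iii) *no half-strip is bad for $f$.*

**Theorem 3.4.** *Let $d\ge4$.*

(i) *If $n\le3$, almost every $f\in\mathcal P_{n,d}$ is in $\mathcal F$.*

(ii) *If $n\ge4$ and $d$ is odd, almost every $f\in\mathcal P_{n,d}$ has a bad half-strip, and so is not in $\mathcal F$.*

(iii) *If $n\ge4$ and $d$ is even, both $\mathcal F\cap\mathcal P_{n,d}$ and its complement have interior points.*

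**Theorem 3.5.** *Let $H$ be a form of degree $d\ge4$ on $\mathbf R^n$, possibly zero. Then $H+g\in\mathcal F$ for all $g\in\mathcal P_{n,d-1}$ if and only if $H$ is admissible.*

**Examples 3.6.** (i) For the quartic $y^2+(1-ty)^2$ of Frank and Wolfe, take $v,w,e$ to be the unit vectors of $t,z,y$. Then $F(v+sw+re)=(r-s^2)^2+r^2s^2$, so this triple is an obstruction.

(ii) Every quartic form $H\le0$ is admissible. In two variables, $x_1^3x_2$ is admissible, while $x_1^2x_2^2$ and $x_1^4$ are not.

(iii) Let $d$ be even, let $Q=x_1^2-x_2^2-\dots-x_n^2$, and let $p$ be a positive definite form of degree $d-2$. Every pair of $Qp$ has order $1$ or is negative of order $2$, because $Q$ is negative on each tangent plane of the cone $Q=0$, off the generator. This property persists under small perturbations. Hence, for $n\ge2$, there is an open set of indefinite admissible forms in every even degree.

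(iv) If $d\ge5$ is odd and $n\ge3$, no form is admissible. Indeed, $H$ has a zero $v\neq0$, and there is a $w$ independent of $v$ with $H_1(w)=0$. The pairs $(v,w)$ and $(-v,-w)$ cannot both be negative of order $2$.

## 4. Preliminary results

**Lemma 4.1.** *Let $(v,w,e)$ be critical, and let*
$$v'=\lambda v,\qquad w'=\lambda_1w+\gamma v,\qquad e'=\lambda_2e+\alpha w+\beta v,\qquad\lambda\lambda_1\lambda_2\ne0.$$
*Then $(v',w',e')$ is critical. If $\lambda>0$ and the first triple is an obstruction, so is the second. The polynomials having an obstruction form a closed subset of $\mathcal P_{n,d}$.*

**Proof.** Put $G(s,r)=F(v+sw+re)$ and $\theta=\lambda+\gamma s+\beta r$. By homogeneity,
$$F(v'+sw'+re')=\theta^d\,G\big((\lambda_1s+\alpha r)/\theta,\ \lambda_2r/\theta\big).$$
This has no terms of weight less than $4$. Its part of weight $4$ is $\lambda^d(a\bar r^2+b\bar r\bar s^2+c\bar s^4)$, where $\bar s=\lambda_1s/\lambda$ and $\bar r=\lambda_2r/\lambda$. The first two assertions follow.

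By Gram–Schmidt, any obstruction can therefore be taken orthonormal. Orthonormal triples with $z(v)=0$ form a compact set, and the conditions in Definition 3.1 are closed. This gives the last assertion. ∎

**Lemma 4.2.** *Let*
$$\varphi(t,y)=\sum_{i+2j\ge4,\ i+j\le d}c_{ij}\,t^{d-i-j}y^j,\qquad a=c_{02},\quad b=c_{21},\quad c=c_{40}.\tag{3}$$

(i) *If $d\ge5$, $a>0$, $c>0$ and $b^2>4ac$, then $\varphi$ has a bad half-strip.*

(ii) *If $d=4$, $a>0$, $b\ne0$ and $2ac_{31}\ne bc_{12}$, then $\varphi$ has a bad half-strip.*

**Proof.** (i) Consider $\{t\ge1,\ |y|\le1\}$. On each of its halflines $y$ is constant. The leading term in $t$ is $ay^2t^{d-2}$ if $y\ne0$, and $ct^{d-4}$ if $y=0$. So $\varphi$ is bounded below on each halfline. On the curve $y=-b/(2at)$, however,
$$\varphi=\big(c-b^2/(4a)\big)t^{d-4}+O(t^{d-5})\to-\infty .$$

(ii) Here $\varphi=ay^2t^2+yp(y)t+q(y)$, with $p(0)=b$, $p'(0)=c_{12}$ and $q'(0)=c_{31}$. Thus
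$$\varphi=a\big(yt+p(y)/(2a)\big)^2+\eta(y),\qquad \eta=q-p^2/(4a),$$
and $\eta'(0)\ne0$. Choose a compact interval $I$ with endpoint $0$ such that $\eta(y)>\eta(0)$ on $I\setminus\{0\}$. For $y\ne0$ the minimum of $\varphi$ over $t$ is $\eta(y)$, whereas $\varphi(t,0)=\eta(0)+b^2/(4a)$. So the infimum of $\varphi$ on $\mathbf R\times I$ is $\eta(0)$, and it is not attained. One of the halves $t\ge0$, $t\le0$ of this strip is bad. ∎

The next lemma puts an arbitrary failure into a standard position. For $y\in\mathbf R^k_+$ put $\ell(y)=1+y_1+\dots+y_k$.

**Lemma 4.3.** *Let $f$ be a polynomial not in $\mathcal F$. There are an affine subspace with affine coordinates $(t,y)\in\mathbf R\times\mathbf R^k$, $k\ge1$, a polyhedron $Y\subseteq\mathbf R^k_+$ with nonempty interior, and $M>0$, such that*
$$W=\{(t,y):y\in Y,\ t\ge M\ell(y)\}$$
*is bad. Moreover, with $\rho=\inf_Wf\ge-\infty$:*

(a) *on every nonempty polyhedron of dimension at most $k$ contained in $W$, $f$ has a minimum, and this minimum exceeds $\rho$;*

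(b) *there are $(t_j,y^j)\in W$ with $f(t_j,y^j)\to\rho$ and $t_j/\ell(y^j)\to\infty$.*

**Proof.** Let $C$ be a bad polyhedron of least dimension $k+1$, and let $x^j$ be a minimizing sequence in $C$. It has no bounded subsequence, so we may assume that $x^j/\|x^j\|\to v\in C_\infty$. Choose coordinates $(t,y)$ in the affine hull of $C$, with the $t$-axis pointing along $v$. Then $t_j\to\infty$ and $y^j/t_j\to0$. After passing to a subsequence and changing the signs of some coordinates, $y^j\ge0$.

The inequalities defining $C$ have the form $\alpha t+\beta^{\mathrm T}y\le\gamma$ with $\alpha\le0$. Let $Y$ be the set of $y\ge0$ satisfying those with $\alpha=0$. Choose $M$ so large that those with $\alpha<0$ hold whenever $y\ge0$ and $t\ge M\ell(y)$.

Then $W\subseteq C$, and $W$ contains $x^j$ for large $j$. So $W$ is bad and (b) holds. By minimality, $\dim W=k+1$ and no polyhedron of smaller dimension is bad. Hence $Y$ has interior points and (a) holds. Finally $k\ge1$, since a halfline is never bad for a polynomial. ∎

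**Lemma 4.4.** *Let $T\subseteq\mathbf R_+^{k+1}$, $k\ge1$, be a closed convex cone with nonempty interior, and let $g$ be a polynomial. Suppose that*

(a) *$g\ge0$ at all boundary points of $T$ near $0$;*

(b) *for each $u\in T$, $g(\lambda u)\ge0$ for all sufficiently small $\lambda>0$;*

(c) *$g<0$ at points of $T$ arbitrarily near $0$.*

*Then there are linearly independent $w,e$ such that $g(sw+re)$ has the form of the right-hand side of* (1), *with $a\ge0$, $c\ge0$ and $b^2\ge4ac$.*

**Proof.** Let $g_i$ be the homogeneous part of $g$ of degree $i$. By (a) and (c), $g_0=0$. Let $\sigma(u)$ be the sum of the coordinates of $u$, and let $E=\ker\sigma$.

By (c), there are $s_j\downarrow0$ such that the minimum of $g$ on the compact set $T\cap\{\sigma=s_j\}$ is negative. Let $u^j$ be a minimizer. By (a), $u^j$ is interior to $T$ for large $j$, so
$$\nabla g(u^j)^{\mathrm T}x=0,\qquad x^{\mathrm T}\nabla^2g(u^j)x\ge0\qquad(x\in E).\tag{4}$$
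We may assume that $u^j/s_j\to w\in T$. Then $\sigma(w)=1$, so $\mathbf R^{k+1}=\mathbf Rw\oplus E$.

Dividing $g(u^j)<0$ by $s_j$ gives $g_1(w)\le0$, and (b) gives $g_1(w)\ge0$. By (4), $g_1$ also vanishes on $E$. Hence $g_1=0$.

In the same way, $g_2(w)=0$. Dividing the equation in (4) by $s_j$ gives $\nabla g_2(w)^{\mathrm T}x=0$ on $E$, and the inequality in (4) gives $g_2\ge0$ on $E$. Hence
$$g_2(sw+x)=g_2(x)\ge0\qquad(s\in\mathbf R,\ x\in E).$$
Consequently $0>g(u^j)\ge g_3(u^j)+O(s_j^4)$, so $g_3(w)\le0$. Now (b) gives $g_3(w)=0$ and $c:=g_4(w)\ge0$.

Put $b(x)=\nabla g_3(w)^{\mathrm T}x$. For $x\in E$,
$$g(sw+x)=g_2(x)+s^2b(x)+cs^4+R(s,x),$$
where $R$ has only terms of weight at least $5$, the coordinates of $x$ having weight $2$. Near the origin, $R=O\big((\|x\|+s^2)^{5/2}\big)$.

Suppose that $b(x)^2<4cg_2(x)$ for all nonzero $x\in E$. Then the quadratic form $g_2(x)+\tau b(x)+c\tau^2$ is positive definite on $E\times\mathbf R$. Taking $\tau=s^2$, we find that $g\ge0$ near the origin, contrary to (c). So some nonzero $e\in E$ has $b(e)^2\ge4cg_2(e)$, as required. ∎

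The last two lemmas are needed only for Theorem 3.5. A finite sequence is *lexicographically nonnegative* if its first nonzero entry, if any, is positive.

**Lemma 4.5.** *Let $p_1,\dots,p_r$ be Lipschitz functions on a polytope $\Delta$, with $(p_1,\dots,p_r)$ lexicographically nonnegative at each point. Suppose that, for each $i<r$, $p_i$ is concave on every convex subset of $\Delta$ on which $p_1,\dots,p_{i-1}$ vanish. Then*
$$p_1+\varepsilon p_2+\dots+\varepsilon^{r-1}p_r\ge0\quad\text{on }\Delta$$
*for all sufficiently small $\varepsilon>0$.*

**Proof.** We use induction on $r$, the case $r=1$ being trivial. The function $p_1$ is concave and nonnegative. If it vanishes at a relative interior point of a face, it vanishes on that face. So its zero set $Z$ is a union of faces. If $Z$ is empty, the result follows by compactness.

Otherwise, we claim that $p_1\ge\kappa\operatorname{dist}(\cdot,Z)$ for some $\kappa>0$. Each $x\in\Delta$ is a convex combination of the centroids of a chain of faces. Those of these centroids that belong to $Z$ lie in a single face contained in $Z$. Let $\lambda$ be the total weight of the others. Then $\operatorname{dist}(x,Z)\le\lambda\operatorname{diam}\Delta$. By concavity, $p_1(x)$ is at least $\lambda$ times the least positive value of $p_1$ at a centroid. This proves the claim.

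Apply the induction hypothesis on each face in $Z$. It shows that $q_\varepsilon=p_2+\dots+\varepsilon^{r-2}p_r$ is nonnegative on $Z$ for small $\varepsilon$. These functions have a common Lipschitz constant $L$. Hence $p_1+\varepsilon q_\varepsilon\ge(\kappa-\varepsilon L)\operatorname{dist}(\cdot,Z)\ge0$ for small $\varepsilon$. ∎

**Lemma 4.6.** *Let $H$ be an admissible quartic form, and let $(v,w)$ be a pair of order $3$ or $\infty$. Then $\nabla H(v)=0$. In particular, if $H$ vanishes on a linear subspace of dimension at least two, so does $\nabla H$.*

**Proof.** We begin with an observation. Consider an affine plane not through the origin, with coordinates $(\tau,u)$. Suppose that, near some point, $H$ vanishes on a $C^2$ curve $u=\psi(\tau)$ and is positive just below it. Then $\psi''\le0$ there. For if $\psi''>0$ at a point, the tangent line lies below the curve on both sides of that point, and yields a positive pair of even order.

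Suppose that $\nabla H(v)\ne0$, and choose $e$ with $H_1(e)=-1$. Since $H_1(v)=H_1(w)=0$, the vectors $v,w,e$ are linearly independent.

*Order $3$.* Near the origin, the zero set of $H(v+\tau w+ue)$ is a curve $u=\psi(\tau)=H_3(w)\tau^3+O(\tau^4)$, and $H>0$ below it. Since $\psi''$ changes sign, this contradicts the observation.

*Order $\infty$.* Now $H$ vanishes on $L=\operatorname{span}(v,w)$. So $H(p+ue)=uK(p,u)$ for $p\in L$, where $K$ is a cubic form and $K(v,0)\ne0$. The binary cubic $K(\cdot,0)$ has a real zero $p_0\neq0$ of multiplicity $1$ or $3$. Complete $p_0$ to a basis $p_0,p_1$ of $L$, and write $p=\tau p_0+sp_1$.

If the zero is simple, $H(p_0+sp_1+ue)$ has no linear part, and its quadratic part is $u(\gamma s+\beta u)$ with $\gamma\ne0$. This takes positive values, contrary to (2).

If the zero is triple, we can scale $p_1$ so that
$$K(\tau,s,u)=s^3+u\big(\alpha\tau^2+(\beta s+\gamma u)\tau+Q(s,u)\big),$$
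with $Q$ a quadratic form. By (2) at $p_0$, $\alpha\le0$. If $\alpha=\beta=\gamma=0$, then
$$H\big(p_0+\lambda(p_1+ue)\big)=\lambda^4u\big(1+uQ(1,u)\big).$$
For small $u>0$ this is a positive pair of order $4$, which is excluded.

In the remaining case, after replacing $p_0$ by $-p_0$ if necessary, $K(\tau,1,u)\to-\infty$ as $\tau\to+\infty$, for each sufficiently small fixed $u>0$. Since $K(\tau,1,0)=1$, the least positive root $u=\psi(\tau)$ of $K(\tau,1,\cdot)$ exists for large $\tau$ and tends to $0$. The function $\psi$ is semialgebraic and positive, so $\psi''>0$ for large $\tau$. But $H(\tau p_0+p_1+ue)>0$ for $0<u<\psi(\tau)$, contrary to the observation. ∎

## 5. Proofs of the main results

When Lemma 4.3 is in use, we write the point with coordinates $(t,y)$ as $x_0+tv+\sum y_ip_i$, and identify a direction $y\in\mathbf R^k$ with $\sum y_ip_i$. The recession cone of $W$ is
$$D=\Big\{(t,y):y\in Y_\infty,\ t\ge M\sum y_i\Big\}.$$
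Since $f$ is bounded below on the halflines of $W$, we have $H\ge0$ on $D$. We also use the polyhedral cone
$$T=\{(u_0,u'):u_0>0,\ u'/u_0\in Y\}\cup(\{0\}\times Y_\infty)\subseteq\mathbf R_+^{k+1}.$$

### Proof of Theorem 3.3

*Step 1: a polynomial $f\notin\mathcal F$ has an obstruction.* Apply Lemma 4.3. The boundary $\partial W$ of $W$ in its affine hull is a finite union of polyhedra of dimension at most $k$. So we can choose a real number $\mu$ with
$$\rho<\mu<\min_{\partial W}f.$$
Put $\hat v=(v,0)$ and $Au=u_0(x_0,1)+\sum u_i(p_i,0)$. The map $A$ is injective, and $\hat v$ is not in its range. Define
$$g(u)=F(\hat v+Au)-\mu u_0^d.$$
For $u_0>0$ put $t=1/u_0$ and $y=u'/u_0$. Then
$$g(u)=u_0^d\big(f(t,y)-\mu\big),\qquad\sigma(u)=\ell(y)/t,$$
where $\sigma$ is the sum of the coordinates. So the points of $T$ with $u_0>0$ and $\sigma(u)\le1/M$ correspond to the points of $W$.

We verify the hypotheses of Lemma 4.4. Let $u\in T$ with $\sigma(u)\le1/M$.

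- If $u_0=0$, then $(1,u')\in D$, and $g(u)=H(v+u')\ge0$.
- If $u_0>0$ and $u\in\partial T$, then $y\in\partial Y$. So $(t,y)\in\partial W$ and $g(u)>0$.
- If $u_0>0$, the points $\lambda u$, $\lambda\downarrow0$, correspond to points going to infinity on the halfline $\{(t,y):t\ge M\ell(y)\}$, with $y$ fixed. On this halfline the polynomial $f$ either tends to $+\infty$, or is constant and equal to its value at the endpoint, which lies in $\partial W$. In both cases $g(\lambda u)>0$ for small $\lambda$.

This proves hypotheses (a) and (b), and (c) follows from Lemma 4.3(b). Let $w,e$ be the vectors given by Lemma 4.4. Then
$$F(\hat v+sAw+rAe)=g(sw+re)+\mu(sw_0+re_0)^d.$$
The last term has only monomials of weight at least $d$. It leaves $a,b,c$ unchanged if $d\ge5$, and changes only $c$ if $d=4$. Hence $(\hat v,Aw,Ae)$ is an obstruction.

*Step 2: a polynomial with an obstruction $(v,w,e)$ is a limit of polynomials with bad half-strips.* We may assume that $z(w)\ne0$. For otherwise, take a linear automorphism $L$ of $\mathbf R^{n+1}$ close to the identity, with $Lv=v$ and $z(Lw)\ne0$. Then $F\circ L^{-1}$ is the homogenization of a polynomial close to $f$, which has the obstruction $(v,Lw,Le)$.

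By Lemma 4.1 we may further assume that $w=(x_0,1)$, $v=(\bar v,0)$ and $e=(\bar e,0)$. Then
$$f(x_0+t\bar v+y\bar e)=t^dF\big(v+t^{-1}w+yt^{-1}e\big)$$
has the form (3), with the $a,b,c$ of (1).

An arbitrarily small change of the $c_{ij}$ achieves the hypotheses of Lemma 4.2. For $d\ge5$, first increase $|b|$, and then increase $a$ and $c$ by much smaller amounts. For $d=4$, adjust $a$ and $b$, and then $c_{31}$. Composing the change with a fixed affine projection of $\mathbf R^n$ onto the plane gives a small perturbation of $f$ in $\mathcal P_{n,d}$ with a bad half-strip.

*Step 3: conclusion.* Let $U$ be the set of $f\in\mathcal P_{n,d}$ with no obstruction, and let $S$ be the set with no bad half-strip. By Step 1,
$$U\subseteq\mathcal F\cap\mathcal P_{n,d}\subseteq S.$$
The set $U$ is open by Lemma 4.1, and it contains the interior of $S$ by Step 2. So $U$ is the interior of all three sets.

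Both $U$ and $S$ are defined by first-order formulas. Thus $S\setminus U$ is semialgebraic with empty interior, and lies in a proper algebraic set. Outside that set the three sets coincide. ∎

### Proof of Theorem 3.4

(i) For $n=1$ there are no triples, so let $n\in\{2,3\}$. By Lemma 4.1, criticality depends only on the flag
$$\operatorname{span}(v)\subset\operatorname{span}(v,w)\subset\operatorname{span}(v,w,e).$$
The flags with $z(v)=0$ form a compact algebraic manifold of dimension $(n-1)+(n-1)+(n-2)\le5$.

For a fixed flag, criticality imposes six linear conditions on $f$. They are independent, since $F(v+sw+re)$ ranges over all polynomials of degree at most $d$ in $s,r$. So the polynomials with a critical triple form a semialgebraic set of codimension at least one. All the others are in $\mathcal F$, by Theorem 3.3.

(ii) By Theorem 3.3 it suffices to show that every $f\in\mathcal P_{n,d}$ has an obstruction. Restricting $f$ to a coordinate subspace, we may assume that $n=4$.

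Identify $\mathbf R^4$ with the quaternions and $\mathbf R^3$ with the imaginary quaternions. For $v\in\mathbf R^4$ and $q\in\mathbf R^3$, let $c_j(v,q)$ be the coefficient of $s^j$ in $H(v+s\,qv)$. It is bihomogeneous of bidegree $(d,j)$. The five equations
$$c_0=c_1=c_2=c_3=c_4=0$$
are thus defined on the five-dimensional space $\mathbf P^3\times\mathbf P^2$. Their Bézout number is the coefficient of $\alpha^3\beta^2$ in $\prod_{j=0}^4(d\alpha+j\beta)$, namely $35d^3$. This number is odd.

A generic real system with these bidegrees has exactly $35d^3$ complex solutions [17, Chapter IV]. Conjugation permutes them, so one of them is real. Every real system is a limit of generic ones, and the real points of $\mathbf P^3\times\mathbf P^2$ form a compact set. Hence our system has a real solution with $v\ne0$ and $q\ne0$.

The vector $qv$ is nonzero and orthogonal to $v$. Put $\hat v=(v,0)$ and $\hat w=(qv,0)$ in $\mathbf R^5$. The vanishing of the coefficients of $r$ and $rs$ in $F(\hat v+s\hat w+re)$ amounts to two homogeneous linear equations in $e$. They have a nonzero solution in the three-dimensional orthogonal complement of $\hat v$ and $\hat w$.

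We obtain a critical triple with $c=0$. Since $d$ is odd, negating all three vectors changes the sign of $a$. So we may assume that $a\ge0$, and the triple is an obstruction.

(iii) If $H$ is positive definite, there is no critical triple, so $f$ is interior to $\mathcal F$. For the complement it suffices, by Theorem 3.3, to find a nonempty open set of polynomials with obstructions. Again we may take $n=4$. Let
$$f(t,y_1,y_2,y_3)=t^{d-1}y_2+t^{d-2}y_3+t^{d-2}y_1^2-3t^{d-3}y_1+2t^{d-4}.$$
In the coordinates $(t,y_1,y_2,y_3,z)$ consider the triples
$$v=(1,0,\alpha_2,0,0),\qquad w=(0,\beta_1,\beta_2,\beta_3,1),\qquad e=(0,1,\gamma_2,\gamma_3,0).$$
When the six parameters vanish, $F(v+sw+re)=r^2-3rs^2+2s^4$. At that point the partial derivatives of $F(v+sw+re)$ with respect to $\alpha_2,\beta_1,\beta_2,\beta_3,\gamma_2,\gamma_3$ are
$$1,\qquad 2rs-3s^3,\qquad s,\qquad s^2,\qquad r,\qquad rs.$$
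These span the six monomials in Definition 3.1. By the implicit function theorem, every polynomial near $f$ has a critical triple with $(a,b,c)$ near $(1,-3,2)$. Such a triple is an obstruction. ∎

### Proof of Theorem 3.5

*Necessity.* Let $(v,w)$ be a pair of order $m$ that violates Definition 3.2. On the plane spanned by $v$ and $w$,
$$H(tv+yw)=\sum_{j\ge m}h_jt^{d-j}y^j,\qquad h_j=H_j(w).$$
It suffices to find terms of lower degree on this plane that produce a bad polyhedron, since they extend to $\mathbf R^n$ by a linear projection. There are four cases.

*$m=2$ and $h_2>0$.* Add $h_2(2t^{d-4}-3t^{d-3}y)+\lambda y$. Lemma 4.2 applies for a suitable $\lambda$.

*$d=m=4$ and $h_4>0$.* The polynomial $h_4(y^2-t)^2-y$ has the required leading form. It is bounded below on every line, but not on the parabola $t=y^2$.

*$d\ge6$ and $3\le m\le\infty$.* Add $t^{d-5}(ty-1)(ty-2)$, and consider $\{t\ge1,\ 0\le y\le\delta\}$ with $\delta|h_3|<1$. For fixed $y>0$ the leading term in $t$ is $y^2(1+h_3y)t^{d-3}$, and for $y=0$ it is $2t^{d-5}$. On the curve $ty=3/2$ the polynomial equals $-\frac14t^{d-5}+O(t^{d-6})$. So this half-strip is bad.

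*$d=5$ and $3\le m\le\infty$.* With $p=ty$ we have $H=y(h_3p^2+h_4y^2p+h_5y^4)$. Choose $K\ge1$ such that $|H|\le Ky\big(1+(p-1)^2\big)$ for $0\le y\le1$, and put
$$\varphi=H+(ty-1)^2+(K+1)y.$$
Then $\varphi\ge y>0$ for $0<y\le1/K$, and $\varphi(t,0)=1$. But $\varphi\to0$ as $y\downarrow0$ along $ty=1$. So the strip $0\le y\le1/K$ is bad.

*Sufficiency.* Let $H$ be admissible, and suppose that $f=H+g\notin\mathcal F$. Apply Lemma 4.3. Dividing $f(t_j,y^j)$ by $t_j^d$ gives $H(v)\le0$. Since $v\in D$, $H(v)=0$. Hence
$$f(t,y)=\sum_{i=1}^dt^{d-i}f_i(y),$$
where $f_i$ has degree at most $i$, and its part of degree $i$ is the restriction of $H_i$ to $\mathbf R^k$. Because $f$ is bounded below on the halflines of $W$, and $H\ge0$ on $D$,
$$(f_1,\dots,f_{d-1})\ \text{ on }Y\quad\text{and}\quad(H_1,\dots,H_d)\ \text{ on }Y_\infty\quad\text{are lexicographically nonnegative.}\tag{5}$$

We shall show that, for some $M'\ge M$,
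$$\frac{\partial f}{\partial t}=\sum_{i=1}^{d-1}(d-i)t^{d-i-1}f_i(y)\ge0\qquad\big(y\in Y,\ t\ge M'\ell(y)\big).\tag{6}$$
This will finish the proof. Indeed, for large $j$ it gives $f(t_j,y^j)\ge f(M'\ell(y^j),y^j)$. The points on the right lie in a $k$-dimensional polyhedron contained in $W$. So parts (a) and (b) of Lemma 4.3 contradict each other.

First let $y$ range over the polytope $Y\cap\{\ell\le R\}$. We apply Lemma 4.5 with $p_i=(d-i)f_i$ and $\varepsilon=1/t$. The function $f_1$ is affine. By (2), $f_2$ is concave on every convex set on which $f_1$ vanishes. For $d=4$ nothing more is required. For $d\ge5$, admissibility makes $f_2$ strictly concave on such sets. So a convex set on which $f_1$ and $f_2$ both vanish has at most one point, and the remaining hypotheses hold trivially.

Thus, for every $R$, (6) holds for $\ell(y)\le R$, with $M'$ depending on $R$. It remains to treat large $\ell(y)$.

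The set $Y$ is the sum of a polytope and $Y_\infty$. Consequently, if $H_i>0$ on $Y_\infty\setminus\{0\}$, then $f_i\ge\kappa\ell^i$ on $Y$ for large $\ell$, with $\kappa>0$. If $H_i\ge0$ on $Y_\infty$, then $f_i\ge-O(\ell^{i-1})$ on $Y$.

*Case 1: $H_1>0$ on $Y_\infty\setminus\{0\}$.* Then $f_1\ge\kappa\ell$ for large $\ell$, while $f_i=O(\ell^i)$. The first term in (6) dominates when $t/\ell$ is large.

By (5), a pair $(v,y)$ with $y\in Y_\infty\setminus\{0\}$ is never negative. So for $d\ge5$ we are always in Case 1. For $d=4$ such a pair has order $1$, $3$ or $\infty$. By Lemma 4.6, we are in Case 1 unless $H_1=0$.

From now on, therefore, $d=4$ and $H_1=0$. Then $f_1$ is a nonnegative constant. By (2), $H_2\le0$ everywhere, so $f_2$ is concave. By (5), $H_2$ vanishes on $Y_\infty$, and being semidefinite it has zero gradient there. Thus $H_3\ge0$ on $Y_\infty$, and on $Y$ we have
$$H_2=O(1),\qquad\nabla f_2=O(1),\qquad f_2=O(\ell),\qquad f_3\ge-O(\ell^2).\tag{7}$$

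*Case 2: $f_1>0$.* By (7), $3f_1t^2+2tf_2+f_3\ge0$ when $t/\ell$ is large.

In the remaining cases $f_1=0$. Then $f_2\ge0$ on $Y$, and $\partial f/\partial t=2tf_2+f_3$.

*Case 3: $f_1=0$ and $H_3>0$ on $Y_\infty\setminus\{0\}$.* Then $f_3>0$ for large $\ell$, and (6) follows.

*Case 4: $f_1=0$ and $H_3(w)=0$ for some $w\in Y_\infty\setminus\{0\}$.* The pair $(v,w)$ has order $\infty$, so $H$ vanishes on $L=\operatorname{span}(v,w)$.

We claim that $H$ vanishes on all of $D$. Let $e\in D\setminus L$. By Lemma 4.6,
$$H(p+ue)=u^2Q(p)+u^3\Lambda(p)+u^4H(e)\qquad(p\in L),$$
with $Q$ a quadratic form and $\Lambda$ a linear form. By (2), $Q\le0$ on $L$. Since $H\ge0$ on $D$, we have $Q\ge0$ on $D\cap L$, which has interior points relative to $L$. Hence $Q=0$. Choose $p\in L\setminus\{0\}$ with $\Lambda(p)=0$. Then $H(p+ue)=u^4H(e)$, and admissibility gives $H(e)\le0$. So $H(e)=0$, proving the claim.

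It follows that $H$ vanishes on $\operatorname{span}D=\mathbf R\times\operatorname{span}Y_\infty$. By Lemma 4.6, so does $\nabla H$. Therefore $H_3$, $\nabla H_3$ and $H_4$ vanish on $Y_\infty$, and on $Y$ we have
$$H_3=O(\ell),\qquad\nabla f_3=O(\ell).\tag{8}$$

Let $\Delta$ be the polytope $T\cap\{\sigma=1\}$. Its points with $u_0>0$ are the points $(1,y)/\ell(y)$, $y\in Y$. For $u_0>0$ and $y=u'/u_0$, put
$$\phi(u)=u_0f_2(y),\qquad\psi(u)=u_0^2f_3(y).$$
Their partial derivatives are
$$\nabla_{u'}\phi=\nabla f_2(y),\qquad\partial_{u_0}\phi=f_2(0)-H_2(y),$$
$$\nabla_{u'}\psi=u_0\nabla f_3(y),\qquad\partial_{u_0}\psi=u_0\big(2f_3(0)+\nabla f_3(0)^{\mathrm T}y-H_3(y)\big).$$
By (7) and (8), these are bounded on the convex set $\Delta\cap\{u_0>0\}$. So $\phi$ and $\psi$ extend to Lipschitz functions on $\Delta$. The function $\phi$ is concave, being the perspective of $f_2$.

Where $u_0>0$, $(\phi,\psi)$ is lexicographically nonnegative by (5). Now let $u=(0,y)\in\Delta$, and fix $(t_0,y^0)\in W$. As polynomials in $\lambda$,
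$$f_2(y^0+\lambda y)=\phi(u)\lambda+O(1),\qquad f_3(y^0+\lambda y)=\psi(u)\lambda^2+O(\lambda),$$
and $f_4(y^0+\lambda y)$ has degree at most three. For $N\ge M$, the halfline $(t_0+N\lambda,\ y^0+\lambda y)$, $\lambda\ge0$, lies in $W$. Along it $f$ has degree at most three, and the coefficient of $\lambda^3$ is
$$N^2\phi(u)+N\psi(u)+c_0,$$
with $c_0$ independent of $N$. This coefficient is nonnegative for all $N\ge M$. Hence $(\phi(u),\psi(u))$ is lexicographically nonnegative.

Lemma 4.5 now gives $2\phi+\varepsilon\psi\ge0$ on $\Delta$ for all small $\varepsilon>0$. At $u=(1,y)/\ell(y)$ and $\varepsilon=\ell(y)/t$, this reads $2tf_2(y)+f_3(y)\ge0$. So (6) holds in this case as well. ∎

## 6. Concluding remarks

(i) For polynomials, the results answer Perold's question as follows. By Step 1 in the proof of Theorem 3.3, every failure of the Frank–Wolfe alternative produces the expression $ar^2+brs^2+cs^4$ at infinity on some plane. Almost every failure is already visible on a plane. The counterexamples of Frank and Wolfe and of Peano are both instances of this expression. They need degree four, and the admissibility of the zero quartic form says that below this degree no failure of any kind occurs.

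(ii) The class $\mathcal G$ of [15] can be much smaller than $\mathcal F$. Let $d\ge5$ be odd and $n\ge2$. A polynomial of degree $d$ vanishes somewhere on every large sphere, so it is not norm-coercive. If it belongs to $\mathcal G$, it is therefore concave along some direction $e$. Then the form $\partial_e^2H$ is nonpositive and of odd degree, hence zero, and $H$ is singular at $e$. So almost no member of $\mathcal P_{n,d}$ is in $\mathcal G$. For $n=2,3$, almost every member is in $\mathcal F$.

(iii) Perold notes in [15, Section 6] that any subclass of $\mathcal F$ may replace the norm-coercive functions in the definition of $\mathcal G$. The polynomials of Theorems 3.3 and 3.5 can be used in this way.

(iv) The exceptional set in Theorem 3.3 cannot be dropped. For example, $x_1^4\in\mathcal P_{2,4}$ is in $\mathcal F$ but has an obstruction. Theorem 3.5 settles the exceptional polynomials whose leading form is admissible. We do not have a criterion for all the others.
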